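# Serial Dependence Makes Deep Classifiers Learnable from Noisy Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for norm-constrained ReLU classifiers trained on noisy, mixing data concern an empirical risk minimizer that no efficient algorithm is known to compute. They also count dependence as a loss. We show that dependence can remove the computational obstacle. The features are partial observations, at any fixed sampling interval, of an unknown smooth Langevin diffusion with a spectral gap. The label noise may depend on the instance and on a hidden state, provided that it preserves the order of the classes. For networks of any width and depth, a spectral algorithm reaches any fixed clean excess risk from $O(\log d)$ samples in time $O(d\log d)$. If the first layer is constrained only in Euclidean norm, it uses $O(d)$ samples and time $O(d^3)$. Both sample sizes are optimal in $d$. With independent Gaussian features, statistical query algorithms for the same problem have no polynomial bound of fixed degree. The proof recovers gradient information from coarse observations without estimating the dynamics.

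## 1 Introduction

Training labels are often wrong, and training examples are often recorded in sequence. Liu, Li, Yang and Wang [1] study these two difficulties together. They consider $K$-class classification by norm-constrained deep ReLU networks on a $\beta$-mixing sample, and bound the excess risk by a statistical error plus an approximation error. The statistical error depends only logarithmically on the input dimension $d$, and it contains a penalty for dependence.

Two questions remain before such a bound says that one can learn from noisy labels. The first concerns the risk. The bounds in [1] control the noisy risk after noisy training and the clean risk after clean training, whereas one needs the clean risk after noisy training.

The second concerns computation. Norm-constrained networks can express sparse parities. With independent samples, all known learners therefore take a time whose exponent in $d$ grows with the norm bound. The norm constraint controls the statistical effect of the dimension and leaves the computational effect in place.

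We answer both questions for a nonparametric family of mixing processes, by making use of the dependence. Our contributions are the following.

(1) **A clean excess risk bound in polynomial time.** Theorem 4.1 covers networks of every width and depth. The feature distribution is unknown and need not be Gaussian, a product, or log-concave. Theorems 4.2 and 4.3 give guarantees under arbitrary label noise.

(2) **The statistical error.** We estimate the gradient outer product of the smoothed noisy posterior from a number of observations linear in $d$. The sampling interval can be arbitrarily long compared with the relaxation time. The drift is never estimated.

(3) **The approximation error.** Projection onto the leading directions of this matrix preserves every inequality between the noisy posterior and a norm-constrained network. The noisy posterior need only be measurable.

(4) **The curse of dimensionality.** Our sample sizes are optimal in $d$, and the result fails for statistical query algorithms on independent data.

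The constants in our bounds do not depend on dimension, width or depth. Their dependence on the accuracy and the other parameters involves iterated exponentials, and we do not track it.

Section 2 reviews related works, and Section 3 describes the model. Section 4 states the algorithm and the main theorems, which are proved in Section 5. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Related Works

### 2.1 Noisy label

Cannings, Fan and Samworth [5] and Zhu et al. [6] studied instance-dependent noise through the ratio of the noisy margin to the clean margin. Our noise conditions are of this type. Their results, like those of [1], are statistical.

Efficient algorithms on independent data need further structure. Chen, Klivans and Meka [7] learned bias-free ReLU networks of bounded size from noiseless Gaussian examples. Approximation guarantees under label noise are available for structured multi-index classes with Gaussian or log-concave features [8, 9]. For general link functions, the statistical query complexity can be an arbitrarily high power of $d$, even with one index [10].

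The closest algorithm to ours is due to Diakonikolas et al. [11]. They agnostically learn multi-index models under the standard Gaussian law by *querying* labels at chosen points. The queries estimate the gradient outer product of a smoothed label function, whose leading eigenspace is then retained. We borrow this plan; gradient outer products go back at least to [12]. Our learner has no queries, does not know the distribution, and cannot use independence of orthogonal directions.

### 2.2 Dependent data

The analysis in [1] combines norm-based approximation and complexity bounds [2, 3] with independent blocks [4]. We use its network class but none of its theorems.

Dependence is known to help computation on the Boolean cube. A random walk with uniform stationary law allows efficient learning of DNF formulas [13] and agnostic learning of juntas [14]. Cornacchia, Mikulincer and Mossel [15] recently showed that gradient training learns juntas from such a walk with nearly linearly many samples. These results use a known walk and a product law. Gaitonde, Moitra and Mossel [16] learn unknown Markov random fields from their single-site updates. In our model, all coordinates move by a constant amount between observations.

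Spectral calculus identifies reversible diffusions from low-frequency data [17, 18]. We use this idea to estimate a single matrix, with constants independent of the dimension. Our other tools are wave-group functional calculus [19], the forward–backward decomposition of Lyons and Zheng [20], and the Bismut–Elworthy–Li formula [21].

## 3 Setup of Classification Problem with Noisy Labels

Let $\mathcal Y$ be the probability simplex in $\mathbb R^K$, and let $|\cdot|$ be the Euclidean norm. We regard $\mathbb R^d$ as the span of the first $d$ coordinates of $\mathbb R^N$, where $N\ge d$ is arbitrary.

**Assumption 3.1.** The potential $V\in C^\infty(\mathbb R^N)$ and the probability measure $\pi\propto e^{-V}$ satisfy, for some $\Lambda,\gamma>0$,
$$-\Lambda I\preceq\nabla^2V\preceq\Lambda I,\qquad \gamma\operatorname{Var}_\pi(g)\le\int|\nabla g|^2d\pi\quad\text{for all Lipschitz }g.$$
The process $Z_t=(X_t,\Xi_t)\in\mathbb R^d\times\mathbb R^{N-d}$ is the stationary solution of
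$$dZ_t=-\nabla V(Z_t)\,dt+\sqrt2\,dB_t .$$
We observe $(x_i,y_i^\eta)_{i=1}^n$, where $x_i=X_i$. Given the path, the noisy labels $y_i^\eta\in\mathcal Y$ are independent, and $y_i^\eta$ is drawn from a fixed kernel evaluated at $Z_i$. Its conditional mean is denoted by $q(Z_i)$.

The learner does not know $V$, $N$ or $q$, and never sees $\Xi$. Because of this hidden state, the features need not be Markov, and labeling errors can be serially dependent. The sample is strictly stationary and $\beta$-mixing, since $Z$ has a positive transition density.

The assumption covers Gaussian AR(1) features with any correlation in $(0,1)$, after scaling. It also covers smooth strongly log-concave laws and their bounded perturbations with bounded Hessian, products of such laws [23], and Gaussian mixtures with identity covariance and means in a fixed ball [25].

The unit sampling interval is a normalization. For an interval $\Delta$, the process $Z_{\Delta t}/\sqrt\Delta$ satisfies the assumption with constants $\Delta\Lambda$ and $\Delta\gamma$, and the network norm below is multiplied by $\sqrt\Delta$.

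**Definition 3.1.** Let $\sigma(t)=\max\{t,0\}$, and let $\|W\|_{p,\infty}$ be the largest $\ell_p$ norm of a row of $W$. For $p\in\{1,2\}$, the class $\mathcal F^{(p)}_{d,K}(\mathcal B)$ consists of the networks
$$\kappa(x)=W_{\mathcal D}\,\sigma(\cdots\sigma(W_0x+b_0)\cdots)+b_{\mathcal D}\in\mathbb R^K$$
of any width and depth such that
$$\|W_0\|_{p,\infty}\prod_{i=1}^{\mathcal D}\|W_i\|_{1,\infty}\le\mathcal B .$$

For $p=1$ this contains the classes of [1, 2], with the maximal row sum as matrix norm. The class for $p=2$ is larger and rotation invariant. Put
$$d_1=\log(2d),\qquad d_2=d.$$
Let $\mathcal V_1$ be the set of coordinate vectors of $\mathbb R^d$, and let $\mathcal V_2$ be its unit sphere.

**Definition 3.2.** The class $\mathcal G_p(\lambda)$ consists of the functions $\psi:\mathbb R^d\to[-1,1]$ such that
$$|\psi(x)-\psi(x')|\le|A(x-x')|\quad\text{for all }x,x'$$
for some positive semidefinite $A$ with $\|A\|_F\le\lambda$. When $p=1$, we require $A$ to be diagonal.

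The true class $Y$ has conditional distribution $f_0(X)$, where $f_0=\mathrm{softmax}\circ\kappa$ and $\kappa\in\mathcal F^{(p)}_{d,K}(\mathcal B)$. By Lemma B.1, every $[-1,1]$-valued $L$-Lipschitz function of $f_0$ belongs to $\mathcal G_p(L\sqrt K\mathcal B)$. The clean risk of a classifier $c$ is $\mathcal R(c)=\mathbb P(c(X)\ne Y)$, and its minimum is $\mathcal R^*$.

**Definition 3.3.** Let $\theta\in(0,1]$. The noise is *$\theta$-order preserving* if, for almost every $z=(x,\xi)$,
$$q_j(z)-q_k(z)\ge\theta\,\big(f_{0,j}(x)-f_{0,k}(x)\big)\quad\text{whenever }f_{0,j}(x)>f_{0,k}(x).$$
It is *$\theta$-Bayes preserving* if this is required only when $j$ is the unique most probable class.

The two conditions agree for $K=2$. Both hold if the label is replaced by a uniformly random class with an arbitrary measurable probability $\eta(z)\le1-\theta$.

Throughout, $Z=(X,\Xi)\sim\pi$ is a test point independent of the sample. We write $\|\cdot\|$ for the $L^2(\pi)$ norm of a function and for the norm of an operator. The orthogonal projection onto $S$ is $\Pi_S$, and $P_tg(z)=\mathbb E_zg(Z_t)$. The process is reversible, and $P_t=e^{-tH}$ with $H=\nabla^*\nabla$ on $L^2(\pi)$.

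## 4 The Excess Risk under Noisy Labels

The algorithm has a tolerance $\delta\in(0,1)$ and a bandwidth $b>0$. Set
$$\rho=\delta/7,\qquad h=\rho^2/\max\{\Lambda,1\}^2,\qquad r=\lfloor1/(2h\rho^2)\rfloor .$$
Let $c_1,\dots,c_m$ be the signed weights constructed in Lemma 5.2. They depend only on $h$.

**Step 1: correlate labels with second differences.** For $2m<t\le n-2m$, form the $d\times K$ matrices
$$\Phi_t^\pm=\frac1{2h}\sum_{i,j=1}^mc_ic_j\,\big(2x_{t\pm i}-x_t-x_{t\pm(i+j)}\big)\,(y^\eta_{t\pm i})^\top .$$
Let $\hat M$ be the symmetric part of the average of $\Phi_t^-(\Phi_t^+)^\top$ over $t$.

**Step 2: select directions.** If $p=1$, retain the coordinate vectors with $\hat M_{jj}>10\rho^2$. If $p=2$, retain the vectors of an orthonormal eigenbasis whose eigenvalues exceed $10\rho^2$, and round their entries to multiples of $h\rho^2/\sqrt d$. In either case retain at most $r$ vectors. Gram–Schmidt orthonormalization gives the rows of a matrix $\hat U$.

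**Step 3: average the labels.** Partition the range of $\hat U$ by the standard grid of cubes of side $b/\sqrt r$. Draw independent standard Gaussian vectors $g_1,\dots,g_n,G$ in $\mathbb R^r$, and truncate them to the dimension of this range. For a cube $Q$, let $\hat y(Q)$ be the average of the labels $y_i^\eta$ with $\hat Ux_i+bg_i\in Q$. If there are none, use a fixed point of $\mathcal Y$. Output
$$\hat f(x)=\hat y(\text{the cube containing }\hat Ux+bG),\qquad\hat c(x)\in\arg\max_k\hat f_k(x).$$

Expectations below include the sample and these Gaussian vectors. Time means real arithmetic operations, with a symmetric eigendecomposition counted as $O(d^3)$.

**Theorem 4.1.** *Fix $p,K,\mathcal B,\gamma,\Lambda,\theta$ and $\varepsilon\in(0,1)$. There are $\delta,b,C$, depending only on these numbers, such that the following holds for every $d$. Suppose that Assumption 3.1 holds, $\kappa\in\mathcal F^{(p)}_{d,K}(\mathcal B)$ and $n\ge Cd_p$. If the noise is $\theta$-order preserving, then*
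$$\mathbb E\,\mathcal R(\hat c)-\mathcal R^*\le\varepsilon .$$
*If it is only $\theta$-Bayes preserving, the bound increases by the probability that the two largest coordinates of $f_0(X)$ differ by less than $\varepsilon$. With $n=\lceil Cd_p\rceil$, the running time is $O(d\log(2d))$ for $p=1$ and $O(d^3)$ for $p=2$.*

This follows from a statement that assumes no relation between the noisy and true labels. The estimator inherits every lower bound on the noisy posterior by a function in $\mathcal G_p(\lambda)$.

**Theorem 4.2.** *Fix $p,K,\lambda,\gamma,\Lambda$ and $\varepsilon\in(0,1)$. There are $\delta,b,C$, depending only on these numbers, such that under Assumption 3.1 and for $n\ge Cd_p$,*
$$\mathbb E\big(\psi(X)-a\cdot\hat f(X)\big)_+\le\varepsilon+C\,\|(\psi-a\cdot q)_+\|$$
*for every $\psi\in\mathcal G_p(\lambda)$ and every $a\in\mathbb R^K$ with $|a|\le1$.*

For strongly convex potentials, arbitrary noise is amplified by a factor that depends only on the condition number.

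**Theorem 4.3.** *Fix $p,K,\mathcal B,\gamma,\Lambda$ and $\varepsilon\in(0,1)$. There are $\delta,b,C$, depending only on these numbers, such that the following holds. If Assumption 3.1 holds with $\nabla^2V\succeq\gamma I$, and $n\ge Cd_p$, then*
$$\mathbb E\|\hat f-f\|^2\le\Big(1+\frac\Lambda\gamma\Big)\|q-f\|^2+\varepsilon$$
*for every $f=\mathrm{softmax}\circ\kappa$ with $\kappa\in\mathcal F^{(p)}_{d,K}(\mathcal B)$.*

The three proofs are given in Section 5.

**Remark 4.4.** In the noise model of [1], $q=n_\eta(f_0)$. If $n_\eta$ is Lipschitz, Theorem 4.2 applies with $\psi=\pm q_k$ and gives $\mathbb E|\hat f(X)-q(Z)|\le2K\varepsilon$. A known invertible transition matrix can then be inverted to recover $f_0$, whether or not it preserves the order of the classes.

## 5 Proofs of Theorems 4.1–4.3

### 5.1 Error analysis

Let $U$ be a fixed matrix with at most $r$ orthonormal rows. Let $Q$ be the random cube containing $UX+bG$, and define
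$$\bar y_U(Q)=\mathbb E[q(Z)\mid Q].$$
Conditionally on the sample and on $g_1,\dots,g_n$, we have, with $U=\hat U$,
$$\mathbb E\big(\psi(X)-a\cdot\hat f(X)\big)_+\le\mathbb E|\hat y(Q)-\bar y_U(Q)|+\mathbb E\big(\psi(X)-a\cdot\bar y_U(Q)\big)_+.\tag{5.1}$$
We call the first term the statistical error and the second the approximation error. The following property links them.

**Definition 5.1.** The matrix $U$ is *$\delta$-sufficient* if its row space $S$ is spanned by vectors of $\mathcal V_p$, and $\|\partial_vP_hq\|\le\delta$ for every $v\in\mathcal V_p$ orthogonal to $S$.

### 5.2 Statistical error

In this subsection, constants depend only on $K,\gamma,\Lambda,\delta,b$.

**Theorem 5.1.** *If $n\ge Cd_p$, then with probability at least $1-\delta$, the matrix $\hat U$ is $\delta$-sufficient and the statistical error is at most $\delta$.*

For $v\in\mathbb R^d$ put $\zeta(z)=v\cdot x$. For a linear combination $R$ of the operators $P_t$, define
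$$T_v(R)=\frac{2R(\zeta q)-\zeta Rq-R(qR\zeta)}{2h},\qquad T_v^0(z)=\frac{\mathbb E_z[q(Z_h)\,v\cdot B_h]}{\sqrt2\,h}.$$
We first show that a second difference at the short lag $h$ cancels the unknown drift.

**Lemma 5.1.** *For every unit vector $v$,*
$$\|T_v(P_h)-T_v^0\|\le\rho,\qquad\|T_v^0-\partial_vP_hq\|\le\rho .$$
*For orthonormal vectors $v_1,v_2,\dots$, we have $\sum_i\|T^0_{v_i}\|^2\le1/(2h)$.*

*Proof.* Write $\zeta_t=\zeta(Z_t)$. By the Markov property,
$$2hT_v(P_h)(z)=\mathbb E_z[q(Z_h)(2\zeta_h-\zeta_0-\zeta_{2h})].$$
The stochastic differential equation gives
$$2\zeta_h-\zeta_0-\zeta_{2h}=\sqrt2\,v\cdot B_h-\sqrt2\,v\cdot(B_{2h}-B_h)+\int_0^h\big(\partial_vV(Z_{s+h})-\partial_vV(Z_s)\big)ds .$$
The first term produces $T_v^0$, and the second contributes zero. Since $\partial_vV$ is $\Lambda$-Lipschitz, Lemma A.1(i) bounds the stationary $L^2$ norm of the integral by $h\Lambda\sqrt{2h}$. As $|q|\le1$ and $\Lambda\sqrt h\le\rho$, the first inequality follows.

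In Lemma A.2 we have $|J_sv-v|\le e^{\Lambda s}-1\le2\Lambda s$ for $s\le h$, because $\Lambda h\le1$. The Itô isometry gives, pointwise,
$$|T_v^0-\partial_vP_hq|\le\frac1{\sqrt2\,h}\Big(\int_0^h4\Lambda^2s^2ds\Big)^{1/2}\le\rho .$$

The last claim is Bessel's inequality for the orthonormal variables $v_i\cdot B_h/\sqrt h$. ∎

The lag $h$ is not observed, so we replace it by a signed combination of integer lags. Closeness in operator norm does not suffice, because $\zeta$ is unbounded. We also control the commutator with multiplication by $\zeta$.

**Lemma 5.2.** *Put $\iota=h^{3/2}/2$. There are $m$ and real numbers $c_1,\dots,c_m$ with sum $1$, depending only on $h$, such that $R=\sum_{j=1}^mc_jP_j$ satisfies*
$$\|R-P_h\|\le\iota,\qquad\|[R-P_h,\zeta]g\|\le\iota\|g\|$$
*for every $1$-Lipschitz $\zeta$ and every bounded $g$. Consequently, $\|T_v(R)-T_v(P_h)\|\le\rho$ for every unit vector $v$.*

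*Proof.* On $L^2(\pi)\oplus L^2(\pi;\mathbb R^N)$ define
$$\mathsf D(g,w)=(\nabla^*w,\nabla g).$$
The gradient is closed and densely defined, so $\mathsf D$ is self-adjoint and $\mathsf D^2=H\oplus\nabla\nabla^*$.

Suppose first that $\zeta$ is bounded. Multiplication by $\zeta$ preserves the domain of $\mathsf D$, and
$$[\mathsf D,\zeta](g,w)=(-\nabla\zeta\cdot w,\ g\nabla\zeta).$$
This operator has norm at most $1$, so Duhamel's formula gives $\|[e^{it\mathsf D},\zeta]\|\le|t|$. For $\chi(s)=\int\hat\chi(t)e^{its}dt$ in the Sobolev space $W^{2,2}(\mathbb R)$, we obtain
$$\|\chi(\mathsf D)\|+\|[\chi(\mathsf D),\zeta]\|\le\int(1+|t|)|\hat\chi(t)|\,dt\le c\,\|\chi\|_{W^{2,2}},$$
where $c$ is absolute.

Take $\chi(s)=\sum_jc_je^{-js^2}-e^{-hs^2}$. On the first summand, $\chi(\mathsf D)$ equals $R-P_h$. It therefore suffices to make $\|\chi\|_{W^{2,2}}$ small, which is a problem involving neither $V$ nor $N$.

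Let $\varphi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. As $l\to\infty$, the function $e^{-hs^2}\varphi(s^2/l)$ tends to $e^{-hs^2}$ in $W^{2,2}$. For fixed $l$ it equals $e^{-s^2}\Psi(e^{-s^2})$, where
$$\Psi(y)=y^{h-1}\varphi(-l^{-1}\log y).$$
This function is smooth on $[0,1]$, and $\Psi(1)=1$. Its Bernstein polynomials $\Psi_k$ satisfy $\Psi_k(1)=1$ and converge to $\Psi$ in $C^2[0,1]$. Hence $e^{-s^2}\Psi_k(e^{-s^2})$ converges to $e^{-s^2}\Psi(e^{-s^2})$ in $W^{2,2}$. Choose $l$ and then $k$ large, and define the weights by $\sum_jc_jy^j=y\Psi_k(y)$.

For unbounded $\zeta$, truncate and pass to the limit. This is valid because $\zeta\in L^2(\pi)$, while $g$ and $(R-P_h)g$ are bounded.

Finally, put $R'=R-P_h$. Since $R'1=0$, we have $\|R'\zeta\|=\|[R',\zeta]1\|\le\iota$. Expanding the definition gives
$$2h\big(T_v(R)-T_v(P_h)\big)=[R',\zeta]q-R(qR'\zeta)+R'\big(q(\zeta-P_h\zeta)\big).$$
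The norm of the right side is at most $\iota+(1+\iota)\iota+\iota\sqrt h\le4\iota$. Division by $2h$ gives $\sqrt h\le\rho$. ∎

From now on $R$ is this operator, and $M=\mathbb E\hat M$.

**Lemma 5.3.** *For every unit vector $v$, we have $v^\top Mv=\|T_v(R)\|^2$. Moreover, for $n\ge8m$,*
$$\mathbb P\big(|v^\top(\hat M-M)v|>\rho^2/2\big)\le Ce^{-n/C}.$$

*Proof.* The Markov property and $\sum_jc_j=1$ give
$$\mathbb E[(\Phi_t^+)^\top v\mid Z_t]=T_v(R)(Z_t).$$
By reversibility, the same holds for $\Phi_t^-$. The two matrices are independent given $Z_t$, since neither uses $y_t^\eta$. Thus $\omega_t=v^\top\Phi_t^-(\Phi_t^+)^\top v$ has mean $\|T_v(R)\|^2$.

For concentration we use the decomposition of [20]. Set
$$G_s^\pm=\frac1{\sqrt2}\,v\cdot\Big(\pm(Z_{s+1}-Z_s)+\int_s^{s+1}\nabla V(Z_t)\,dt\Big).$$
The variables $G_s^+$ are Brownian increments, hence independent standard Gaussians. By reversibility, so are the variables $G_s^-$. Also
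$$\big(v\cdot(x_{s+1}-x_s)\big)^2=\tfrac12(G_s^+-G_s^-)^2\le(G_s^+)^2+(G_s^-)^2 .$$
The matrices $\Phi^\pm_t$ involve the features only through increments. Therefore, for a constant $C_0$,
$$|\omega_t|\le C_0\max_{t-2m\le s<t+2m}\big((G_s^+)^2+(G_s^-)^2\big).$$

Let $\bar\omega_t$ be $\omega_t$ clipped to $[-2C_0\ell,2C_0\ell]$, and put $e_s^\pm=((G_s^\pm)^2-\ell)_+$. Then
$$|\omega_t-\bar\omega_t|\le C_0\sum_{s=t-2m}^{t+2m-1}(e_s^++e_s^-).$$
Choose $\ell$ so that $\bar e=\mathbb Ee_s^\pm\le\rho^2/(160mC_0)$. Each of the two sequences $(e_s^\pm)_s$ is i.i.d. with a finite exponential moment. By Chernoff's bound, both averages over $1\le s\le n$ are at most $2\bar e$, except with probability $2e^{-n/C}$.

On this event, clipping changes the average of $\omega_t$ by at most $32mC_0\bar e$. It changes the mean by at most $8mC_0\bar e$. These two errors sum to at most $\rho^2/4$. Lemma A.3 bounds the deviation of the clipped average by $\rho^2/4$ with the required probability. ∎

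*Proof of Theorem 5.1.* For $p=1$, apply Lemma 5.3 to the $d$ coordinate vectors. For $p=2$, apply it to a $1/4$-net of the sphere with at most $9^d$ points. If $n\ge Cd_p$, then with probability at least $1-\delta/2$,
$$|v^\top(\hat M-M)v|\le\rho^2\quad\text{for all }v\in\mathcal V_p.\tag{5.2}$$
Work on this event. Lemmas 5.1 and 5.2 give, for unit vectors $v$,
$$\|T_v(R)-T_v^0\|\le2\rho,\qquad\|T_v(R)-\partial_vP_hq\|\le3\rho .\tag{5.3}$$

A vector above the threshold in Step 2 has $\|T_v(R)\|>3\rho$, and hence $\|T_v^0\|>\rho$. By Lemma 5.1 there are at most $r$ such vectors, so all of them are retained.

Let $v\in\mathcal V_p$ be orthogonal to the rows of $\hat U$. If $p=1$, then $v^\top\hat Mv\le10\rho^2$. If $p=2$, the inner product of $v$ with each retained eigenvector is at most $h\rho^2$ in absolute value. Lemma 5.1, (5.2) and (5.3) also give $\|\hat M\|\le10/h$. Therefore
$$v^\top\hat Mv\le10\rho^2+\frac{10}h\,r\,(h\rho^2)^2\le15\rho^2 .$$
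In both cases $\|T_v(R)\|\le4\rho$. By (5.3), $\|\partial_vP_hq\|\le7\rho=\delta$, so $\hat U$ is $\delta$-sufficient.

It remains to analyze Step 3. The matrix $\hat U$ lies in a deterministic set $\mathcal U$ with $\log|\mathcal U|\le Cd_p$. For $p=1$ there are at most $(d+1)^r$ choices. For $p=2$, a volume comparison leaves at most $(13/(h\rho^2))^d$ choices for each rounded vector.

Fix $U\in\mathcal U$ and run Step 3 with it. Each coordinate of $UX+bG$ has variance at most $\gamma^{-1}+b^2$. By Chebyshev's inequality, some $N_0\le C$ cubes carry probability at least $1-\delta/4$. Write $w_Q$ and $\hat w_Q$ for the probability and the empirical frequency of a cube. By Lemma A.3, except with probability $Ce^{-n/C}$, each of these cubes satisfies
$$|\hat w_Q-w_Q|+|\hat w_Q\hat y(Q)-w_Q\bar y_U(Q)|\le\delta/(2N_0).$$
The left side bounds $w_Q|\hat y(Q)-\bar y_U(Q)|$. The remaining cubes contribute at most $\delta/2$, so the statistical error is at most $\delta$. A union bound over $\mathcal U$ finishes the proof. ∎

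### 5.3 Approximation error

We may assume $\mathbb EX=0$ here, since $\mathcal G_p(\lambda)$ is translation invariant and we use only that the cubes have diameter at most $b$. Fix $\varepsilon\in(0,1)$ and put $\tau_s=\sqrt{s/(\gamma\varepsilon)}$. By the Poincaré inequality,
$$\mathbb P(|\Pi_FX|>\tau_s)\le\varepsilon\quad\text{whenever }\dim F\le s.\tag{5.4}$$

We first approximate $\psi$ by a function of boundedly many directions, in a way that survives large translations.

**Lemma 5.4.** *There is $s_0=s_0(\lambda,\gamma,\varepsilon)$ with the following property. Let $\psi\in\mathcal G_p(\lambda)$, with matrix $A$. There are $s\le s_0$, a subspace $F$ spanned by at most $s$ vectors of $\mathcal V_p$, and a function $\bar\psi:\mathbb R^d\to[-1,1]$ such that*
$$|\bar\psi(x)-\bar\psi(x')|\le|A\Pi_F(x-x')|,\qquad\mathbb E\sup_{|e|\le2\tau_s}|\psi(X+e)-\bar\psi(X+e)|\le9\varepsilon .$$

*Proof.* Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$, padded with zeros, and choose its eigenvectors in $\mathcal V_p$. Take integers $s_1=1$ and $s_{k+1}\ge2s_k$, whose growth is specified below. For some $k\le\lceil\lambda^2/(\gamma\varepsilon^3)\rceil$,
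$$\sum_{s_k<i\le s_{k+1}}\alpha_i^2\le\gamma\varepsilon^3 .$$
Put $s=2s_k$ and $s'=s_{k+1}$. Then $\alpha_s^2\le2\gamma\varepsilon^3/s$, so $2\tau_s\alpha_s\le3\varepsilon$.

Split $x=x^{(1)}+x^{(2)}+x^{(3)}$ along the eigenvectors with indices in $[1,s]$, $(s,s']$ and $(s',\infty)$. Let $F$ be the first of these subspaces, and set
$$\bar\psi(x)=\mathbb E\psi(x^{(1)}+X^{(3)}).$$
This function has the stated Lipschitz property. For $|e|\le2\tau_s$ and $y=X^{(1)}+e^{(1)}$,
$$|\psi(X+e)-\bar\psi(X+e)|\le|AX^{(2)}|+3\varepsilon+|\psi(y+X^{(3)})-\bar\psi(y)|.$$
The first term has mean at most $\varepsilon$. By (5.4), we may restrict the last term to $|y|\le3\tau_s$ at a cost of $2\varepsilon$. At a further cost of $2\varepsilon$, we restrict $y$ to an $(\varepsilon/\lambda)$-net of this ball in $F$. The net has at most $N_s=(1+6\tau_s\lambda/\varepsilon)^s$ points.

For fixed $y$, the function $x\mapsto\psi(y+x^{(3)})$ is $(\lambda/\sqrt{s'})$-Lipschitz and has mean $\bar\psi(y)$. By Lemma A.1(ii), the expected maximum over the net is at most
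$$c\,(1+\log N_s)\,\lambda/\sqrt{\gamma s'}$$
for an absolute constant $c$. Choose each $s_{k+1}$ so that this is at most $\varepsilon$. The resulting sequence depends only on $\lambda,\gamma,\varepsilon$, and the errors sum to $9\varepsilon$. ∎

**Theorem 5.2.** *Let $b=\varepsilon/\lambda$. There is $C_1=C_1(\lambda,\gamma,\Lambda,\varepsilon)$ such that, for every $\delta\in(0,1)$, every $\delta$-sufficient $U$, every $\psi\in\mathcal G_p(\lambda)$ and every $|a|\le1$,*
$$\mathbb E\big(\psi(X)-a\cdot\bar y_U(Q)\big)_+\le27\varepsilon+C_1\big(\delta+\|(\psi-a\cdot q)_+\|\big).$$

It is essential that $C_1$ does not depend on $\delta$ or on the number of rows of $U$.

*Proof.* Constants in this proof depend only on $\lambda,\gamma,\Lambda,\varepsilon$. Put
$$g=a\cdot q,\qquad u=P_hg,\qquad\delta'=\delta+\|(\psi-g)_+\|.$$
Take $s,F,\bar\psi$ from Lemma 5.4 and write $\tau=\tau_s$. Let $S$ be the row space of $U$, and let $E=\Pi_{S^\perp}F$. The space $E$ has an orthonormal basis of at most $s$ vectors of $\mathcal V_p$. Hence
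$$\|\partial_eu\|\le\sqrt s\,|e|\,\delta\quad\text{for }e\in E.$$
Positivity of $P_h$ and Lemma A.1(i) give
$$\|(\psi-u)_+\|\le\|\psi-P_h\psi\|+\|P_h(\psi-g)_+\|\le(\lambda+1)\delta'.$$

*Translation of the inequality.* For $e\in E$ with $|e|\le2\tau$, Lemma A.4 yields
$$\mathbb E\big(\psi(X+e)-u(Z)\big)_+\le\mathbb E(\psi-u)_+(Z+e)+\int_0^1\mathbb E|\partial_eu(Z+te)|\,dt\le C\delta'.$$
Summing over an $(\varepsilon/\lambda)$-net of this ball, we get
$$\mathbb E\sup_{e\in E,\ |e|\le2\tau}\big(\psi(X+e)-u(Z)\big)_+\le\varepsilon+C\delta'.\tag{5.5}$$

*An intermediate function of $\Pi_SX$.* Define
$$\psi^*(x)=\max_{w\in E,\ |w|\le\tau}\bar\psi(\Pi_Sx+w).$$
Since $F\subset S\oplus E$, we have $\bar\psi(x+e)=\bar\psi(\Pi_Sx+\Pi_Ex+e)$ for $e\in E$. On the event $|\Pi_EX|\le\tau$, it follows that
$$\bar\psi(X)\le\psi^*(X)\le\sup_{e\in E,\ |e|\le2\tau}\bar\psi(X+e).$$
Combining this with (5.4), (5.5) and Lemma 5.4 gives
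$$\mathbb E(\psi-\psi^*)_+\le11\varepsilon,\qquad\mathbb E(\psi^*-u)_+\le12\varepsilon+C\delta'.\tag{5.6}$$

*Passage to the cubes.* Let $\tilde X$ be $U^\top$ times the center of $Q$. The Lipschitz property of $\bar\psi$ gives
$$\mathbb E|\psi^*(X)-\psi^*(\tilde X)|\le b\,\mathbb E|A\Pi_FU^\top G|+\lambda b\le2\varepsilon .\tag{5.7}$$
Let $I$ be the indicator of $\psi^*(\tilde X)>a\cdot\bar y_U(Q)$, and put $\phi(z)=\mathbb E[I\mid Z=z]$. The function $\phi$ is a Gaussian convolution of an indicator, evaluated at $Ux$. It is therefore $(1/b)$-Lipschitz. Since $I$ is a function of $Q$,
$$\begin{aligned}
\mathbb E\big(\psi^*(\tilde X)-a\cdot\bar y_U(Q)\big)_+&=\mathbb E\big[I\,(\psi^*(\tilde X)-g(Z))\big]\\
&\le\mathbb E\big(\psi^*(\tilde X)-u(Z)\big)_++\langle P_h\phi-\phi,g\rangle_\pi\\
&\le14\varepsilon+C\delta'+\delta/b .
\end{aligned}$$
Finally, (5.6) and (5.7) give $\mathbb E(\psi(X)-\psi^*(\tilde X))_+\le13\varepsilon$. Adding the two bounds proves the theorem. ∎

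*Proof of Theorem 4.2.* Take $b=\varepsilon/\lambda$ and then $\delta=\varepsilon/(C_1+3)$. The exceptional event of Theorem 5.1 contributes at most $2\delta$. By (5.1) and Theorem 5.2, the total is at most
$$28\varepsilon+C_1\|(\psi-a\cdot q)_+\|.$$
Replace $\varepsilon$ by $\varepsilon/28$. ∎

*Proof of Theorem 4.1.* Let $j\ne k$. For order preserving noise put $\mu_{jk}=f_{0,j}-f_{0,k}$. For Bayes preserving noise put $\mu_{jk}=f_{0,j}-\max_{l\ne j}f_{0,l}$. In both cases, $\mu_{jk}>0$ implies $q_j-q_k\ge\theta\mu_{jk}$.

Choose $a$ so that $a\cdot q=(q_j-q_k)/2$, and set
$$\psi=\max\Big\{-1,\ \frac{\theta\varepsilon}8-\frac8\varepsilon\Big(\frac\varepsilon2-\mu_{jk}\Big)_+\Big\}.$$
By Lemma B.1, $\psi\in\mathcal G_p(16\sqrt K\mathcal B/\varepsilon)$. If $\mu_{jk}\le\varepsilon/4$, then $\psi=-1$. Otherwise $a\cdot q\ge\theta\varepsilon/8$. Thus $\psi\le a\cdot q$ almost everywhere.

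If $\mu_{jk}(X)\ge\varepsilon/2$ and $\hat c(X)=k$, then $\psi(X)-a\cdot\hat f(X)\ge\theta\varepsilon/8$. Theorem 4.2 with accuracy $\theta\varepsilon^2/(16K^2)$ bounds the probability of this event by $\varepsilon/(2K^2)$. The union over all pairs has probability at most $\varepsilon/2$.

Let $c_0$ be a Bayes classifier. The excess risk is the mean of $f_{0,c_0}-f_{0,\hat c}$. Outside the union above, either $\hat c=c_0$ or $\mu_{c_0\hat c}<\varepsilon/2$. For order preserving noise, the latter case costs at most $\varepsilon/2$. For Bayes preserving noise, it implies the near tie in the statement.

For $p=1$, only the diagonal of $\hat M$ is needed, which costs $O(nd)$. For $p=2$, Steps 1 and 2 cost $O(nd^2+d^3)$. Step 3 costs $O(nd+n\log n)$. ∎

*Proof of Theorem 4.3.* We begin with an inequality for conditional means. Suppose that $(w,w')$ has a potential $V$ with $\gamma I\preceq\nabla^2V\preceq\Lambda I$. The marginal potential of $w$ has Hessian
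$$\mathbb E[\nabla_w^2V\mid w]-\operatorname{Cov}(\nabla_wV\mid w).$$
By Lemma A.1(iii) this is at least $\gamma I$, so the covariance is at most $(\Lambda-\gamma)I$. For bounded Lipschitz $g$, differentiation under the integral gives
$$\big|\nabla_w\mathbb E[g\mid w]-\mathbb E[\nabla_wg\mid w]\big|^2=|\operatorname{Cov}(g,\nabla_wV\mid w)|^2\le(\Lambda-\gamma)\operatorname{Var}(g\mid w).\tag{5.8}$$

Fix a $\delta$-sufficient $U$ and a class $k$. Put $\psi=f_k$, $u=P_hq_k$, $\lambda=\sqrt K\mathcal B$ and $b=\varepsilon/\lambda$. Define $s,\bar\psi,S,E$ as in the proof of Theorem 5.2. Write $o(1)$ for terms that vanish as first $\delta\to0$ and then $\varepsilon\to0$, uniformly in the model and the dimension. Then
$$\|\psi-\bar\psi\|=o(1),\qquad\|\bar\psi-u\|\le\|f_k-q_k\|+o(1).$$

Split $Z=(Z^S,Z^E,Z')$ along $S$, $E$ and their orthogonal complement in $\mathbb R^N$. The function $\bar\psi$ does not depend on $Z'$. Conditionally on $Z^S$, apply (5.8) with $w=Z'$, and then the Poincaré inequality for $Z'$. The law of total variance gives the first inequality in
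$$\mathbb E\operatorname{Var}(\bar\psi\mid Z^S)\le\frac\Lambda\gamma\,\mathbb E\operatorname{Var}(\bar\psi\mid Z^S,Z')\le\frac\Lambda\gamma\Big(\|\bar\psi-u\|+\delta\sqrt{s/\gamma}\Big)^2 .$$
The second follows from the conditional Poincaré inequality for $u$ in the variable $Z^E$.

By (5.8) with $w=Z^S$, the function $\varphi=\mathbb E[\bar\psi\mid Z^S]$ is $(\lambda+\sqrt\Lambda)$-Lipschitz. Conditioning on $Q$ multiplies the log-concave density of $UX$ by $\mathbb P(w+bG\in Q)$. The negative logarithm of this factor has Hessian
$$b^{-2}I-b^{-4}\operatorname{Cov}(w+bG\mid w+bG\in Q)\succeq\tfrac34b^{-2}I,$$
because $Q$ has diameter at most $b$. Hence $\operatorname{Var}(\varphi\mid Q)\le\frac43b^2(\lambda+\sqrt\Lambda)^2=o(1)$.

Since $Q$ is a function of $(Z^S,G)$, these two variance bounds add to give
$$\mathbb E\operatorname{Var}(f_k\mid Q)\le\frac\Lambda\gamma\|f_k-q_k\|^2+o(1).$$
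By Jensen's inequality,
$$\mathbb E\big(f_k(X)-\bar y_{U,k}(Q)\big)^2\le\mathbb E\operatorname{Var}(f_k\mid Q)+\|f_k-q_k\|^2 .$$
Sum over $k$. By Theorem 5.1, passing to $\hat U$ and $\hat y$ costs $O(\delta)$. Choose the auxiliary $\varepsilon$, and then $\delta$, small enough. ∎

## 6 The Curse of Dimensionality

We now show that the sample sizes in Theorem 4.1 are optimal in $d$, and that its running time relies on dependence. Both arguments are standard. We take $K=2$ and write the classes as $\pm1$.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following holds for large $d$. Let $N=d$, $V(z)=|z|^2/2$ and $\mathcal B=2$, and let the observed labels be the true classes. Any method with expected excess risk at most $c$ for all $\kappa\in\mathcal F^{(p)}_{d,2}(2)$ needs $n\ge cd_p$.*

*Proof.* Choose a subset of $\mathcal V_p$ with log-cardinality of order $d_p$ and pairwise inner products at most $1/2$ in absolute value. For $w$ in this set, let $\kappa_w(x)=(w\cdot x,-w\cdot x)$. The identity $t=\sigma(t)-\sigma(-t)$ places this map in the class.

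For distinct $w,w'$, with probability bounded below, $w\cdot X\ge1$ and $w'\cdot X\le-1$. The excess risks of any classifier for the two targets therefore sum to at least an absolute constant $c_0$. Expected excess risk $c_0/5$ thus identifies a uniformly chosen $w$ with probability at least $3/5$. The features are independent of $w$, and the labels contain at most $n$ bits. Fano's inequality concludes the proof. ∎

A statistical query of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of one example, up to an error $\tau$.

**Theorem 6.2.** *For every $k$ there is $\mathcal B_k$ such that the following holds for independent $N(0,I_d)$ features and targets in $\mathcal F^{(1)}_{d,2}(\mathcal B_k)$.*

*(i) An algorithm that reaches excess risk $1/4$ with probability $1/2$ for every target, using statistical queries of tolerance $\tau$, needs at least $\tau^2\big(\frac12\binom dk-8\big)$ queries. This holds even when $q=f_0$.*

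*(ii) Any algorithm that reaches excess risk $1/4$ under $\theta$-order preserving noise can be used to predict $k$-sparse parities with accuracy $5/8$, from uniform examples with flip rate $(1-\theta)/2$. The overhead is $O(d)$ per example.*

*Proof.* For a set $J$ of $k$ coordinates, put
$$\chi_J(x)=\min_{j\in J}|x_j|\prod_{j\in J}\operatorname{sign}x_j=\sum_{\varsigma\in\{\pm1\}^J}\Big(\prod_{j\in J}\varsigma_j\Big)\,\sigma\Big(\min_{j\in J}\varsigma_jx_j\Big).$$
This is a ReLU network whose norm depends only on $k$. Let $\kappa_J=(t\chi_J,-t\chi_J)$, so that the label has conditional mean $g_J=\tanh(t\chi_J)$. Choose $t=t(k)$ with $\mathbb E|g_J|\ge7/8$.

A classifier $c$ has excess risk $\frac12(\mathbb E|g_J|-\mathbb E[cg_J])$. Excess risk at most $1/4$ therefore implies $\mathbb E[cg_J]\ge3/8$.

(i) We follow [26]. The functions $g_J$ have norm at most $1$. They are pairwise orthogonal, because $g_J$ is odd in each coordinate of $J$ and ignores the others. Write a query as $\varphi_0(x)+y\varphi_1(x)$ and answer $\mathbb E\varphi_0$. By Bessel's inequality, this answer is valid for all but $\tau^{-2}$ sets $J$. By the same inequality, a fixed output succeeds for at most $8$ sets. After $N_q$ queries, the success probability for uniform $J$ is at most $(N_q\tau^{-2}+8)/\binom dk$.

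(ii) Multiply each input bit by an independent half-normal variable. The features become standard Gaussian, and the noisy label has conditional mean $\theta\operatorname{sign}\chi_J$. This noise is $\theta$-order preserving for $\kappa_J$. A successful output satisfies
$$\mathbb E[c\operatorname{sign}\chi_J]\ge\mathbb E[cg_J]-\mathbb E(1-|g_J|)\ge1/4,$$
which is accuracy $5/8$. ∎

The known algorithms for noisy sparse parities take time $d^{\Omega(k)}$; see [27]. Now keep the same targets, noise and Gaussian marginal, and let the features form an AR(1) sequence with any fixed correlation in $(0,1)$. Theorem 4.1 solves the problem in time $O(d\log d)$ for every fixed $k$.

**Remark 6.3.** A spectral gap and positive autocorrelation do not by themselves give this advantage. Consider the chain that repeats its current example with a fixed probability and otherwise draws a new one. It is reversible and has the same feature autocovariance as an AR(1) sequence. Yet it can be simulated from independent examples. Our proof uses the diffusion structure through Lemmas 5.1 and 5.2.

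## 7 Conclusion

For features driven by an unknown smooth Langevin diffusion with a spectral gap, deep norm-constrained classifiers can be learned from noisy labels in polynomial time. The number of samples is optimal in the dimension. Any fixed sampling interval suffices, and the learner needs neither queries nor a model of the features.

Three limitations remain. The constants are far too large for practical use. The output is a histogram on a few linear features rather than a network from the target class. Under completely arbitrary noise we obtain an approximation factor, and we do not know whether exact agnostic learning is possible in comparable time when the dynamics are unknown.

## A Useful Lemmas

Assumption 3.1 is in force.

**Lemma A.1** ([23, Chapter 4] and [24]).

*(i) For Lipschitz $g$,*
$$\|g-P_hg\|\le\sqrt h\,\|\nabla g\|,\qquad\mathbb E\big(g(Z_h)-g(Z_0)\big)^2\le2h\|\nabla g\|^2 .$$
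*For $g\in L^2(\pi)$ with mean zero, $\|P_1g\|\le e^{-\gamma}\|g\|$.*

*(ii) For $1$-Lipschitz $g$, we have $\pi(|g-\mathbb Eg|>t)\le c\,e^{-\sqrt\gamma\,t/c}$, where $c$ is absolute.*

*(iii) A probability density whose potential has Hessian at least $\gamma' I\succ0$ satisfies the Poincaré inequality with gap $\gamma'$. Its marginals and conditionals along orthogonal subspaces satisfy the same Hessian lower bound.*

**Lemma A.2** (Bismut–Elworthy–Li formula [21]). *Let $\dot J_s=-\nabla^2V(Z_s)J_s$ with $J_0=I$. For bounded measurable $g$, the function $P_hg$ is continuously differentiable, and*
$$\partial_vP_hg(z)=\frac1{\sqrt2\,h}\,\mathbb E_z\Big[g(Z_h)\int_0^hJ_sv\cdot dB_s\Big].$$

**Lemma A.3.** *Let $\omega_t$ be a fixed function of $(Z_i,y_i^\eta,g_i)_{t\le i<t+w}$ with $|\omega_t|\le\ell$. Then*
$$\mathbb P\Big(\Big|\frac1k\sum_{t=1}^k(\omega_t-\mathbb E\omega_t)\Big|>u\Big)\le2w\exp\Big(-\frac{1-e^{-\gamma}}{1+e^{-\gamma}}\cdot\frac{\lfloor k/w\rfloor u^2}{2\ell^2}\Big).$$

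*Proof.* Consider a stationary Markov chain whose transition operator has norm at most $\alpha<1$ on mean-zero $L^2$ functions. Theorem 2.1 of [22] states that the average over $k'$ steps of a function bounded by $\ell$ deviates from its mean by more than $u$ with probability at most
$$2\exp\Big(-\frac{1-\alpha}{1+\alpha}\cdot\frac{k'u^2}{2\ell^2}\Big).$$

Consecutive disjoint windows of length $w$ form such a chain with $\alpha=e^{-\gamma}$. Indeed, its transition operator first takes the conditional expectation given the initial state of the next window, and then applies $P_1$. Apply the cited theorem to each residue class of $t$ modulo $w$. ∎

**Lemma A.4.** *For $g\in L^2(\pi)$ and $e\in\mathbb R^N$, we have $\mathbb E|g(Z+e)|\le\exp(\Lambda|e|^2/2)\,\|g\|$.*

*Proof.* Normalize $V$ so that $\int\exp(-V)=1$. The density of $Z+e$ with respect to $\pi$ is $\exp(V(z)-V(z-e))$. Since
$$V(z)-2V(z-e)+V(z-2e)\le\Lambda|e|^2,$$
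its squared $L^2(\pi)$ norm is at most
$$\exp(\Lambda|e|^2)\int\exp(-V(z-2e))\,dz=\exp(\Lambda|e|^2).$$
Apply the Cauchy–Schwarz inequality. ∎

## B The Lipschitz-Type Property of Norm-Constrained Networks

**Lemma B.1.** *Let $\kappa\in\mathcal F^{(p)}_{d,K}(\mathcal B)$ and $f=\mathrm{softmax}\circ\kappa$. There is a positive semidefinite matrix $A$, diagonal if $p=1$, such that*
$$\|A\|_F\le\sqrt K\mathcal B,\qquad|f(x)-f(x')|\le|A(x-x')|.$$

*Proof.* Since $\sigma$ is $1$-Lipschitz, we have, with entrywise absolute values and inequalities,
$$\operatorname{abs}\big(\kappa(x)-\kappa(x')\big)\le\operatorname{abs}(W_{\mathcal D})\cdots\operatorname{abs}(W_1)\operatorname{abs}\big(W_0(x-x')\big).$$
If $p=2$, normalize the rows of $W_0$. If $p=1$, expand them in coordinates and use the triangle inequality. In either case there are $v_i\in\mathcal V_p$ and $\mu_{ki}\ge0$ such that
$$|\kappa_k(x)-\kappa_k(x')|\le\sum_i\mu_{ki}|v_i\cdot(x-x')|,\qquad\sum_i\mu_{ki}\le\mathcal B .$$
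Define $A$ by $A^2=\mathcal B\sum_{k,i}\mu_{ki}v_iv_i^\top$. Then $\operatorname{tr}A^2\le K\mathcal B^2$, and the Cauchy–Schwarz inequality gives $|\kappa(x)-\kappa(x')|\le|A(x-x')|$. The claim follows because softmax is $1$-Lipschitz. ∎
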